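\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Uniqueness in multi-agent matching problems: a sharp condition for the planar quadratic surplus and counterexamples on convex hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pass proved that multi-marginal transport problems arising in multi-agent matching have unique solutions, under twist and non-degeneracy hypotheses, when the first marginal $\mu_1$ is absolutely continuous. We ask how singular $\mu_1$ may be. For the quadratic surplus in the plane, with three or more compactly supported marginals, we give a complete answer: the solution, or equivalently the Wasserstein barycenter, is unique for every choice of the other marginals if and only if $\mu_1$ gives no mass to any graph of a difference of two convex functions. The corresponding statement for two marginals is false.

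We also show, in every dimension $n\geq 2$ and for every surplus in Pass's class with at least three marginals, that uniqueness fails for suitable other marginals whenever $\mu_1$ is not singular with respect to area on a sufficiently small sphere. Finally, for the quadratic surplus and each $n\geq2$, we construct three smooth, non-negative densities on one smooth, uniformly convex hypersurface which have an infinite dimensional family of barycenters with smooth densities on $\R^n$.
\end{abstract}

\section{Introduction}
In optimal transportation with two marginals, uniqueness of the optimal coupling is usually proved by showing that it lies on a graph. However, uniqueness holds more widely than this argument suggests. Gangbo and McCann \cite{GM} found that the quadratic problem between densities on the boundaries of strictly convex bodies has a single solution, although that solution may split mass. This paper concerns the extent to which such uniqueness results survive when there are more marginals.

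Let $\mu_1,\dots,\mu_m$ be compactly supported Borel probability measures on open sets $M_1,\dots,M_m\subseteq\R^n$. The multi-marginal problem with surplus $b$ asks for the maximum of
\begin{equation}\tag{MK}\label{MK}
\int_{M_1\times\dots\times M_m} b(x_1,\dots,x_m)\,d\gamma
\end{equation}
over all $\gamma$ with these marginals. A maximizer lying on a graph over $x_1$ is called a \textit{Monge solution}. In the matching models of Carlier and Ekeland \cite{CE} and of Chiappori, McCann and Nesheim \cite{CMN}, a team $(x_1,\dots,x_m)$ picks a contract $z$ from an open set $Z\subseteq\R^n$, and
\begin{equation}\label{hp}
b(x_1,\dots,x_m)=\sup_{z\in Z}\sum_{i=1}^m f_i(x_i,z).
\end{equation}
The model case is $M_i=Z=\R^n$ and $f_i=-|x_i-z|^2$. Up to a positive factor and functions of one variable, which do not affect the solutions, this gives the quadratic surplus of Gangbo and \'Swi\c{e}ch \cite{GS},
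\begin{equation}\label{quad}
b(x_1,\dots,x_m)=\sum_{i<j}x_i\cdot x_j .
\end{equation}
The distribution of contracts is then a barycenter of the $\mu_i$, in the sense of Agueh and Carlier \cite{AC}.

Pass \cite{P} showed, under hypotheses \textbf{H1}--\textbf{H5} recalled below, that absolute continuity of $\mu_1$ makes the solution unique and of Monge type, whatever the other marginals are. Kim and Pass later weakened the hypotheses on the surplus \cite{KP} and treated compact manifolds \cite{KP2}. Their argument needs only that $\mu_1$ be \textit{regular}, meaning that it gives no mass to any graph of a difference of two convex functions. If one asks that all solutions be Monge solutions, then regularity is the exact condition already for two marginals and the quadratic surplus, by a theorem of Gigli \cite{Gi}.

For uniqueness with two marginals, regularity is far from necessary. The subtwist theorem of \cite{CMN} (see also Theorem 5.1 in \cite{AKM}) implies that if $\mu_1$ has a density on a sphere, or on any smooth, closed, strictly convex hypersurface, then the quadratic problem has a unique solution for \textit{every} $\mu_2$. For $m\geq3$, criteria for uniqueness without the Monge property have been given by Moameni and Pass \cite{MP} and by Ahmadpoor and Moameni \cite{AM}. On the negative side, it is familiar that uniqueness can fail for discrete marginals, or for marginals on orthogonal subspaces. These examples leave room for an extension of the theorem in \cite{P} to measures on curved hypersurfaces, parallel to the two marginal theory.

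Our main result (Theorem \ref{main}) shows that, for the surplus \eqref{quad} in the plane, no extension beyond regular measures is possible. If $m\geq3$ and $\mu_1$ is \textit{any} non-regular measure, there are $\mu_2,\dots,\mu_m$ for which both the solution and the barycenter are non-unique. Thus a first marginal guarantees uniqueness only if it also guarantees Monge solutions. The curve charged by $\mu_1$ may have a dense set of corners, and the measure on it may be of Cantor type.

The proof has two ingredients. The first is a one parameter family of configurations of twelve teams, arranged in two hexagons, within which agents can be exchanged at no loss. Six of these agents belong to the first category. We show that they may be moved along prescribed slow paths, while a differential equation moves the remaining agents so that the whole family stays optimal. The second ingredient is a parametrization of six small pieces of $\mu_1$ by such paths. Here we must respect a linear identity satisfied by the hexagons, which constrains the six tangent lines of the curve.

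We do not know whether the same characterization holds for $n\geq3$, or for other surpluses. We do rule out an analogue of the subtwist theorem in those settings. Theorem \ref{ovaloid} gives non-uniqueness, for all $n\geq2$, $m\geq3$ and all surpluses satisfying \textbf{H1}--\textbf{H5}, with any $\mu_1$ that has a non-zero absolutely continuous part on a sufficiently small copy of a given closed, uniformly convex $C^2$ hypersurface. For \eqref{quad} no smallness is needed. The other marginals in that construction have atoms, but Theorem \ref{abel} shows that, for \eqref{quad}, uniqueness can fail even when all three marginals have smooth densities on the same smooth, uniformly convex hypersurface.

Section 2 collects the hypotheses and two consequences of duality. The hexagons are constructed in Section 3, and the characterization is proved in Section 4. Section 5 contains the examples in higher dimensions.

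\section{Preliminaries}
All marginals in this paper are compactly supported.

\subsection{Definitions and hypotheses}
The hypotheses of \cite{P} are as follows.
\begin{description}
\item[H1] Each $f_i$ is $C^2$, and $D^2_{x_iz}f_i$ is everywhere invertible.
\item[H2] The supremum in \eqref{hp} has a unique maximizer $\overline z(x)$, which depends continuously on $x=(x_1,\dots,x_m)$.
\item[H3] The matrix $B(x)=\sum_i D^2_{zz}f_i(x_i,\overline z(x))$ is invertible, and hence negative definite.
\item[H4] The maps $z\mapsto D_{x_1}f_1(x_1,z)$ are injective.
\item[H5] For each $i$, the maps $x_i\mapsto D_zf_i(x_i,z)$ are injective.
\end{description}
We have made explicit the continuity of $\overline z$, which is used in \cite{P}. The hypotheses hold in the quadratic case. By the implicit function theorem they imply that $\overline z$ is $C^1$, that $b$ is $C^2$, and that
\begin{equation}\label{derivs}
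D_{x_i}b=D_{x_i}f_i(x_i,\overline z),\qquad
D^2_{x_ix_j}b=-D^2_{x_iz}f_i\,B^{-1}D^2_{zx_j}f_j\quad(i\neq j).
\end{equation}

A \textit{$c-c$ hypersurface} is the graph, in some orthonormal coordinates, of the difference of two convex functions on $\R^{n-1}$. A measure is \textit{regular} if it vanishes on every $c-c$ hypersurface. Zaj\'i\v{c}ek \cite{Z} proved that the set where a convex function is not differentiable can be covered by countably many of these hypersurfaces.

\subsection{The distribution of contracts}
Let $T_i(\nu)$ be the maximum of $\int f_i\,d\pi$ over couplings $\pi$ of $\mu_i$ and $\nu$. The problem of Carlier and Ekeland is to maximize
\begin{equation}\tag{MAM}\label{MAM}
\nu\mapsto\sum_{i=1}^m T_i(\nu)
\end{equation}
over compactly supported probability measures on $Z$. Its solutions are exactly the measures $\overline z_\#\gamma$, where $\gamma$ solves \eqref{MK} (Proposition 3 in \cite{CE}). In the quadratic case they are the barycenters.

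The next proposition is essentially known. We include its proof, which follows \cite{KP}, to have the statement for regular measures.

\begin{proposition}\label{known}
Assume \textbf{H1}--\textbf{H5}. Then $\gamma\mapsto\overline z_\#\gamma$ is a bijection from the solutions of \eqref{MK} to those of \eqref{MAM}. If $\mu_1$ is regular, every solution of \eqref{MK} is a Monge solution.
\end{proposition}
\begin{proof}
By duality \cite{Ke} and the usual conjugation of potentials, there are continuous functions $u_i$ on $\spt\mu_i$ with $\sum u_i\geq b$, such that all solutions are concentrated on the compact set $\Gamma$ where equality holds. We may take
\[
u_1(x_1)=\max_{x_i\in\spt\mu_i,\ i\geq2}\Big[b(x)-\sum_{i\geq2}u_i(x_i)\Big],
\]
which defines a locally semiconvex function on all of $M_1$.

Suppose $x,x'\in\Gamma$ have the same contract $z$, and exchange their $i$-th entries to obtain teams $y,y'$. Then
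\[
b(y)+b(y')\leq b(x)+b(x')=\sum_jf_j(y_j,z)+\sum_jf_j(y_j',z),
\]
so $z$ is optimal for $y$ as well. Subtracting the first order conditions for $x$ and $y$ gives $D_zf_i(x_i,z)=D_zf_i(x_i',z)$, and so $x_i=x_i'$. Thus $\overline z$ is a continuous injection on $\Gamma$, which proves the first claim.

If $\mu_1$ is regular, $u_1$ is differentiable $\mu_1$ almost everywhere. At such a point, $x\in\Gamma$ implies $Du_1(x_1)=D_{x_1}f_1(x_1,\overline z(x))$. By \textbf{H4}, $x_1$ determines $\overline z(x)$, and therefore $x$.
\end{proof}

\subsection{Completing a partial matching}
It will be enough to produce non-uniqueness for a small part of $\mu_1$.

\begin{lemma}\label{complete}
Let $b$ be continuous, let $X_i\subseteq M_i$ be compact, and let $u_i:X_i\to\R$ be bounded, lower semicontinuous functions with $\sum u_i\geq b$ on $\prod X_i$. Suppose that the equality set carries two distinct finite positive measures $\gamma^+,\gamma^-$ with the same marginals, and that their first marginal $\alpha$ is at most a constant multiple of $\mu_1$. Then there are $\mu_2,\dots,\mu_m$ for which \eqref{MK} has more than one solution.
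\end{lemma}
\begin{proof}
Scale $\gamma^\pm$ so that $\alpha\leq\mu_1$. For $x_1\in\spt\mu_1$, let $U(x_1)$ be the maximum of $b(x)-\sum_{i\geq2}u_i(x_i)$ over $X_2\times\dots\times X_m$. Then $U$ is continuous. The set of teams realizing the maximum is compact, so it contains the graph of a Borel map $G$ on $\spt\mu_1$. It also carries $\gamma^\pm$. The two probability measures
\[
\gamma^\pm+(\mathrm{Id},G)_\#(\mu_1-\alpha)
\]
have the same marginals, the first being $\mu_1$. Both attain equality in $b\leq U+\sum_{i\geq2}u_i$, so both are optimal.
\end{proof}

\section{Two moving hexagons}\label{hex}
In this section $n=2$, $m=3$ and $b(p,q,r)=p\cdot q+p\cdot r+q\cdot r$. Indices are taken modulo $6$. Set $\ii=(1,0)$, $\jj=(0,1)$ and
\[
e_k=\Big(\cos\big(\tfrac{\pi}{12}+\tfrac{k\pi}{3}\big),\sin\big(\tfrac{\pi}{12}+\tfrac{k\pi}{3}\big)\Big),\qquad
h_k=\ii\cdot(e_k+e_{k+1})=\sqrt3\cos\big(\tfrac\pi4+\tfrac{k\pi}3\big).
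\]
We have $e_k\cdot e_{k+1}=\frac12$, $e_{k+3}=-e_k$, $\ii\cdot e_k\neq0$, $|h_k|>\frac25$, and
\[
h_2<h_3<h_1<0<h_4<h_0<h_5 .
\]
Fix $J=[1,1+\kappa]$, with $0<\kappa\leq\frac14$ so small that the intervals
\[
I_k=\{\ii\cdot(te_k+t'e_{k+1}):t,t'\in J\}
\]
are disjoint. Let $4\sigma$ be the least distance between two of them. Define
\[
\mathcal W=\Big\{W\in(\R^2)^6:\sum_k(-1)^kW_k=0\Big\},\qquad
C_0W=\big(\ii\cdot W_0,\dots,\ii\cdot W_4,\ \jj\cdot(W_0-W_5)\big).
\]

An \textit{$\eps$-frame} consists of six Lipschitz paths $p_k:J\to\R^2$ and a Lipschitz family of linear maps $C(t):\mathcal W\to\R^6$, with the following properties.
\begin{description}
\item[F1] $\|p_k\|_{W^{1,\infty}}\leq\eps$ and $\|C-C_0\|_{W^{1,\infty}}\leq\eps$.
\item[F2] All six paths lie on the graph of one $\eps$-Lipschitz function of the first coordinate, and each function $h_k\,\ii\cdot p_k$ is non-decreasing.
\item[F3] The numbers $\ii\cdot p_k(1)$ are in the same order as the $h_k$. If $d>0$ is the least distance between two of them, each $p_k$ has length at most $\eps d$.
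\item[F4] For almost every $t$, if $W\in\ker C(t)$, then $\dot p_k(t)\cdot W_k=0$ for all $k$.
\end{description}

Given a frame, we define constants $c_k$. Put $c_0=0$. Whenever $h_i<h_l$ are consecutive in the order above, let $w_{il}$ be the midpoint of the gap between $I_i$ and $I_l$, and require
\begin{equation}\label{ck}
c_l-c_i=w_{il}\ \ii\cdot\big(p_l(1)-p_i(1)\big).
\end{equation}
Then $c_k=O(\eps)$. Here and below, implied constants do not depend on the frame.

The $p_k$ are agents of the first category. The remaining agents will be perturbations $a_k^\pm$ of
\[
\overline a_k^{\,\pm}(t)=te_k\pm5\jj ,
\]
with even $k$ in the second category and odd $k$ in the third. The twelve teams are $\{p_k,a_k^\pm,a_{k+1}^\pm\}$. We write
\[
y_k^\pm=a_k^\pm+a_{k+1}^\pm,\qquad W_k=y_k^+-y_k^-.
\]
Note that $W\in\mathcal W$ for every choice of the $a_k^\pm$.

\begin{lemma}\label{ode}
For every $\eps$-frame with $\eps$ sufficiently small, there are Lipschitz paths $a_k^\pm:J\to\R^2$, with $\|a_k^\pm-\overline a_k^{\,\pm}\|_{W^{1,\infty}}=O(\eps)$, such that for both signs
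\begin{align}
\dot p_k\cdot y_k^+&=\dot p_k\cdot y_k^-&&\text{a.e.},\label{n1}\\
\dot a_k^\pm\cdot(p_k+a_{k+1}^\pm)&=\dot a_k^\pm\cdot(p_{k-1}+a_{k-1}^\pm)&&\text{a.e.},\label{n2}\\
\sum_k(-1)^k\big[b(p_k,a_k^\pm,a_{k+1}^\pm)-c_k\big]&=0&&\text{at }t=1.\label{n3}
\end{align}
\end{lemma}
\begin{proof}
We first check that the linear map
\[
\Lambda:\R^6\to\R^6,\qquad\Lambda s=C_0\big((s_ke_k+s_{k+1}e_{k+1})_k\big)
\]
is invertible. If $W\in\mathcal W$ and $C_0W=0$, then $\ii\cdot W_k=0$ for all six $k$, and $W_0=W_5$. For $W_k=s_ke_k+s_{k+1}e_{k+1}$, the last equation reads $s_1e_1=s_5e_5$, so $s_1=0$. Since $\ii\cdot e_k\neq0$, the other equations then give $s=0$.

Next we choose initial values satisfying \eqref{n3} and $C(1)W(1)=0$. We look for them in the form
\[
a_k^+=\overline a_k^{\,+}(1)+s_ke_k+\delta_{k0}\,\tau_+(e_1-e_5),\qquad
a_k^-=\overline a_k^{\,-}(1)+\delta_{k0}\,\tau_-(e_1-e_5).
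\]
This gives eight equations for $(s,\tau_+,\tau_-)\in\R^8$, depending smoothly on $p_k(1)$, $c_k$ and $C(1)$. When these parameters are $0$, $0$ and $C_0$, the origin is a solution. There, the gradient of the left side of \eqref{n3} with respect to $a_k^\pm$ is $(-1)^k(e_{k+1}-e_{k-1})$, which is orthogonal to $e_k$. The Jacobian is therefore block triangular, with diagonal blocks $\Lambda$, $3$ and $3$. The implicit function theorem provides a solution of size $O(\eps)$.

Now let $N_k^\pm$ be the unit vector close to $e_k$ which is orthogonal to
$a_{k+1}^\pm-a_{k-1}^\pm+p_k-p_{k-1}$. Starting from these initial values, solve
\[
\dot a_k^-=N_k^-,\qquad\dot a_k^+=v_kN_k^+,
\]
where the speeds $v\in\R^6$ are determined by the linear system
\[
C\big((v_kN_k^++v_{k+1}N_{k+1}^+-N_k^--N_{k+1}^-)_k\big)+\dot C\,W=0 .
\]
At $(a,p,C,\dot C)=(\overline a(t),0,C_0,0)$, this system has matrix $\Lambda$ and solution $v_k=1$. So the right side of the differential equation is a smooth function of $(a,p,C,\dot C)$ in a fixed neighbourhood of these points, and $\overline a$ solves the unperturbed equation. The coefficients are measurable in $t$. Picard iteration and Gronwall's inequality give a solution on all of $J$, within $O(\eps)$ of $\overline a$ in $W^{1,\infty}$.

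The choice of $N_k^\pm$ gives \eqref{n2}. The choice of $v$ gives $\frac{d}{dt}(CW)=0$. Hence $CW=0$ on $J$, and \eqref{n1} follows from \textbf{F4}.
\end{proof}

These paths come with natural potentials. For the unperturbed hexagons, set
\[
\overline V_k^{\,\pm}(t)=\tfrac14t^2\pm5t\,e_k\cdot\jj+\tfrac{25}2,
\]
so that $\overline V_k^{\,\pm}+\overline V_{k+1}^{\,\pm}=\overline a_k^{\,\pm}\cdot\overline a_{k+1}^{\,\pm}$. Let $U_k$ be the primitive of either side of \eqref{n1} with $U_k(1)=c_k$. Let $V_k^\pm$ be a primitive of either side of \eqref{n2}, with $V_0^\pm(1)=\overline V_0^{\,\pm}(1)$. By \eqref{n3}, the other initial values can be chosen so that
\begin{equation}\label{equality}
U_k(t)+V_k^\pm(t)+V_{k+1}^\pm(t)=b\big(p_k(t),a_k^\pm(t),a_{k+1}^\pm(t)\big)
\end{equation}
holds at $t=1$ for all six $k$. The two sides have the same derivative, so \eqref{equality} holds throughout $J$. Moreover $V_k^\pm=\overline V_k^{\,\pm}+O(\eps)$.

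\begin{lemma}\label{ineq}
If $\eps$ is sufficiently small, then
\[
U_j(s)+V_k^\delta(t)+V_l^{\delta'}(t')\geq b\big(p_j(s),a_k^\delta(t),a_l^{\delta'}(t')\big)
\]
for all $s,t,t'\in J$, all signs $\delta,\delta'$ and all indices $j,k,l$ with $k-l$ odd.
\end{lemma}
\begin{proof}
If $\delta=+$ and $\delta'=-$, the difference of the two sides is, up to $O(\eps)$,
\[
\tfrac14(t^2+t'^2)-tt'\,e_k\cdot e_l+10(te_k-t'e_l)\cdot\jj+50\geq25 .
\]
If $\delta=\delta'$ and $l=k+3$, it is, up to $O(\eps)$, $\frac14(t^2+t'^2)+tt'\geq\frac32$. By the symmetry of $b$, it remains to treat $\delta=\delta'$ and $l=k+1$. We drop the sign and put $y=a_k(t)+a_{k+1}(t')$.

Suppose first that $j=k$, and call the difference $\Delta(s,t,t')$. By \eqref{equality}, $\Delta(t,t,t)=0$. Since $\dot V_{k+1}=\dot a_{k+1}\cdot(p_k+a_k)$,
\[
\Delta(t,t,t')=\int_t^{t'}\!\!\int_t^\tau\dot a_{k+1}(\tau)\cdot(\dot p_k+\dot a_k)(\tau')\,d\tau'd\tau\geq\tfrac18(t-t')^2,
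\]
because the integrand is $\frac12+O(\eps)$. Next,
\[
\partial_s\Delta(s,t,t')=\dot p_k(s)\cdot\big(y_k(s)-y\big).
\]
By \textbf{F2}, we may write $\dot p_k(s)=|\dot p_k(s)|\,\omega$, with $\omega$ a unit vector within $\eps$ of $\sgn(h_k)\ii$. Then $\omega\cdot\dot y_k=|h_k|+O(\eps)\geq\frac13$ almost everywhere on $J$. Also $|y_k(t)-y|\leq2|t-t'|$. Therefore
\[
\sgn(s-t)\,\partial_s\Delta(s,t,t')\geq|\dot p_k(s)|\Big(\tfrac13|s-t|-2|t-t'|\Big).
\]
The right side is at least $-2\eps|t-t'|$, and is non-negative once $|s-t|\geq6|t-t'|$. Integrating from $t$ to $s$ yields
\[
\Delta(s,t,t')\geq\big(\tfrac18-12\eps\big)(t-t')^2\geq0 .
\]

Now suppose that $j\neq k$, and put $G_i=c_i-p_i(1)\cdot y$. Since $\Delta(1,t,t')\geq0$, it suffices to show that $U_j(s)-p_j(s)\cdot y\geq G_k$. For consecutive $h_i<h_{i'}$, \eqref{ck} and \textbf{F2} give
\[
G_{i'}-G_i=\ii\cdot\big(p_{i'}(1)-p_i(1)\big)\,\big(w_{ii'}-\ii\cdot y+O(\eps)\big).
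\]
The first factor is at least $d$. The number $\ii\cdot y$ is within $O(\eps)$ of $I_k$, whereas $w_{ii'}$ is at distance at least $2\sigma$ from $I_k$. Thus $G_i$ increases by at least $\sigma d$ with each step away from $k$ in the order of the $h_i$, and $G_j\geq G_k+\sigma d$. Finally, by \textbf{F3},
\[
U_j(s)-p_j(s)\cdot y-G_j=\int_1^s\dot p_j(\tau)\cdot\big(y_j(\tau)-y\big)\,d\tau=O(\eps d).
\]
For small $\eps$ this is less than $\sigma d$ in absolute value, which finishes the proof.
\end{proof}

\begin{proposition}\label{frames}
There is an $\eps_0>0$ with the following property. Suppose there are an $\eps_0$-frame and a probability measure $\lambda$ on $J$ such that each $(p_k)_\#\lambda$ is at most a constant multiple of $\mu_1$. Then there are $\mu_2,\mu_3$ for which \eqref{MK} has more than one solution.
\end{proposition}
\begin{proof}
Let $X_1$, $X_2$ and $X_3$ be the unions of the images of the $p_k$, of the $a_k^\pm$ with $k$ even, and of the $a_k^\pm$ with $k$ odd, respectively. Set $u_1(x)=\min\{U_k(t):p_k(t)=x\}$, and define $u_2,u_3$ from the $V_k^\pm$ in the same way. These functions are bounded and lower semicontinuous, and $u_1+u_2+u_3\geq b$ by Lemma \ref{ineq}.

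Let $\gamma_k^\pm$ be the image of $\lambda$ under the team $\{p_k,a_k^\pm,a_{k+1}^\pm\}$, with its members listed by category. By \eqref{equality}, it lies on the equality set. Put
\[
\gamma^+=\sum_{k\text{ even}}\gamma_k^++\sum_{k\text{ odd}}\gamma_k^-,\qquad
\gamma^-=\sum_{k\text{ even}}\gamma_k^-+\sum_{k\text{ odd}}\gamma_k^+ .
\]
Each of the paths $p_k$ and $a_k^\pm$ is used exactly once in $\gamma^+$ and once in $\gamma^-$, so these measures have the same marginals. They are distinct, since the twelve paths $a_k^\pm$ have disjoint images. Now apply Lemma \ref{complete}.
\end{proof}

\section{The sharp condition for uniqueness in the plane}
We now show that frames exist for all atomless, non-regular measures, and deduce our main result.

\begin{lemma}\label{exist}
Let $\mu_1$ be a probability measure on $\R^2$ which has no atoms and is not regular. After a rigid motion, for every $\eps>0$ there are an $\eps$-frame and a probability measure $\lambda$ on $J$ such that each $(p_k)_\#\lambda$ is at most a constant multiple of $\mu_1$.
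\end{lemma}
\begin{proof}
\textit{Step 1: a parameter in which the slope is Lipschitz.} Restrict $\mu_1$ to a $c-c$ curve of positive mass. The slope of this curve, taken as a right derivative, has locally bounded variation. It is therefore continuous at some point of the support of the restriction, since this support is uncountable. Move that point to the origin and its tangent line to the first axis.

Near the origin, the curve is now the graph of a Lipschitz function $\varphi$, where $\varphi'$ has bounded variation and is continuous at $0$, and $\varphi(0)=\varphi'(0)=0$. Indeed, the new slope is a smooth function of the old one, and the change of abscissa is monotone and bi-Lipschitz. Fix $\eta$ much smaller than $\eps$, and choose $0<\ell\leq\eta$ such that $|\varphi'|\leq\eta$ on $[-\ell,\ell]$.

The function $R(x)=x+\mathrm{Var}_{[-\ell,x]}\,\varphi'$ is strictly increasing, and continuous at $0$. On its range, define $1$-Lipschitz functions $\xi$ and $\theta$ by
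\[
\xi(R(x))=x,\qquad\theta(R(x))=\varphi'(x).
\]
Extend them by continuity, and then affinely across the gaps of the range. On each gap $\xi$ is constant. Hence $P=(\xi,\varphi\circ\xi)$ satisfies
\begin{equation}\label{tangent}
P'=\xi'\,(1,\theta)\quad\text{almost everywhere.}
\end{equation}
Let $\tilde\mu$ be the image, under $(x,\varphi(x))\mapsto R(x)$, of the restriction of $\mu_1$ to the arc. Then $\tilde\mu$ has no atoms and $P_\#\tilde\mu\leq\mu_1$. Its support $S$ contains $R(0)$, where $\theta=0$. So one of the following holds:
\begin{description}
\item[(a)] $\theta=0$ on $S$;
\item[(b)] there are points $\rho_B<\rho_A$ in $S$ with $\theta_B:=\theta(\rho_B)\neq\theta(\rho_A)=:\theta_A$.
\end{description}
Case (a) does not force the measure to lie on a line, because the curve may bend over the gaps of $S$.

\textit{Step 2: the paths.} Every open interval meeting $S$ contains infinitely many points of $S$ with distinct values of $\xi$. Choose $r_0,\dots,r_5\in S$ so that the $\xi(r_k)$ are distinct and in the same order as the $h_k$. In case (b), take $r_0,r_5$ close to $\rho_A$ and the other four close to $\rho_B$, so that
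\[
\chi=\frac{\theta-\theta_B}{\theta_A-\theta_B}
\]
is within $\eta$ of $1$ at $r_0,r_5$, and within $\eta$ of $0$ at the others. This is compatible with the order, as $h_0$ and $h_5$ are the two largest of the $h_k$.

For small $r>0$, let $\lambda_k$ be the normalized restriction of $\tilde\mu$ to $[r_k-r,r_k+r]$. Let $Q_k:(0,1)\to\spt\lambda_k$ be a monotone map pushing Lebesgue measure to $\lambda_k$, increasing if $h_k>0$ and decreasing if $h_k<0$. Let $T\subseteq S^6$ be the closure of the image of $Q=(Q_0,\dots,Q_5)$. By monotonicity, $\rho\mapsto\sum_k\sgn(h_k)\rho_k$ is an isometry from $T$, with the $\ell^1$ distance, onto a compact subset of $\R$.

For each gap of this subset, join the two corresponding points of $T$ by a monotone path which changes \textit{one coordinate at a time}, in at most six steps. Together with $T$, these form a path of $\ell^1$ length at most $12r$. Parametrize it with constant speed as $(\rho_0(t),\dots,\rho_5(t))$, $t\in J$, so that each $h_k\rho_k$ is non-decreasing. Then $|\dot\rho_k|\leq12r/\kappa$, and
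\begin{equation}\label{stair}
\text{if }\rho_k(t)\notin S,\text{ then every }\rho_l\text{ with }l\neq k\text{ is constant near }t.
\end{equation}
Put $p_k=P\circ\rho_k$, $\theta_k=\theta\circ\rho_k$ and, in case (b), $\chi_k=\chi\circ\rho_k$. The law of $Q$ corresponds to a probability measure $\lambda$ on $J$, and $(p_k)_\#\lambda=P_\#\lambda_k$ is at most a constant multiple of $\mu_1$.

Property \textbf{F2} is clear. As $r\to0$, the numbers $\ii\cdot p_k(1)$ tend to $\xi(r_k)$, while the Lipschitz constants of $p_k$, $\theta_k$ and $\chi_k$ tend to zero. This gives \textbf{F3} and the first half of \textbf{F1}. By \eqref{tangent}, $\dot p_k$ is almost everywhere a multiple of $(1,\theta_k)$.

\textit{Step 3: the linear maps.} We take $C(t)W=(L_0,\dots,L_4,L_*)$, with the entries defined as follows.

In case (b), set
\[
L_k=(1,\theta_k)\cdot W_k\quad(0\leq k\leq5),\qquad L_*=\sum_k(-1)^k\chi_k\,\jj\cdot W_k .
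\]
On $\mathcal W$ we have $\sum_k(-1)^kL_k=(\theta_A-\theta_B)L_*$. So all six $L_k$ vanish on $\ker C(t)$, which proves \textbf{F4}.

In case (a), set
\[
L_k=(1,\theta_k)\cdot W_k+\theta_{k-1}\,\jj\cdot W_{k-1}\quad(0\leq k\leq5),\qquad L_*=\jj\cdot(W_0-W_5).
\]
Now $\sum_k(-1)^kL_k=0$ on $\mathcal W$, and again all six $L_k$ vanish on $\ker C(t)$. If $\dot p_k(t)\neq0$, then $\rho_{k-1}(t)\in S$ by \eqref{stair}, so $\theta_{k-1}(t)=0$. Hence $(1,\theta_k)\cdot W_k=0$, which proves \textbf{F4}.

In both cases $\|C-C_0\|_{W^{1,\infty}}=O(\eta)$ once $r$ is small enough. This gives the rest of \textbf{F1}.
\end{proof}

\begin{theorem}\label{main}
Let $n=2$ and $m\geq3$, let $b$ be the quadratic surplus \eqref{quad}, and let $\mu_1$ be a compactly supported probability measure. The following are equivalent, where $\mu_2,\dots,\mu_m$ range over all compactly supported probability measures on $\R^2$.
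\begin{enumerate}
\item $\mu_1$ is regular.
\item For all $\mu_2,\dots,\mu_m$, every solution of \eqref{MK} is a Monge solution.
\item For all $\mu_2,\dots,\mu_m$, the solution of \eqref{MK} is unique.
\item For all $\mu_2,\dots,\mu_m$, the barycenter of $\mu_1,\dots,\mu_m$ is unique.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{known} shows that 1 implies 2, and that 3 and 4 are equivalent. The average of two distinct Monge solutions is a solution which is not of Monge type, so 2 implies 3.

Suppose that $\mu_1$ is not regular; we show that 3 fails. Taking $\mu_i=\delta_0$ for $i\geq4$, we may assume $m=3$. If $\mu_1$ has an atom $p$, then on $\{p\}\times\{\pm\ii\}\times\{\pm\jj\}$ we have $b=p\cdot x_2+p\cdot x_3$, and Lemma \ref{complete} applies to the two pairings of $\{\pm\ii\}$ with $\{\pm\jj\}$. If $\mu_1$ has no atoms, combine Lemma \ref{exist} with Proposition \ref{frames}. The rigid motion is harmless, as $b$ is invariant under simultaneous rotations, and translations change it only by functions of one variable.
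\end{proof}

\begin{corollary}
Let $n\geq2$, $m\geq3$ and let $b$ be given by \eqref{quad}. If the orthogonal projection of $\mu_1$ onto some two dimensional subspace is not regular, there are $\mu_2,\dots,\mu_m$ for which \eqref{MK} has more than one solution.
\end{corollary}
\begin{proof}
Choose $\mu_2,\dots,\mu_m$ in that subspace, by applying Theorem \ref{main} to the projection. The surplus then depends on $x_1$ only through its projection. Disintegrating $\mu_1$ lifts distinct planar solutions to distinct solutions.
\end{proof}

\begin{remark}
\textbf{\emph{(purity)}} A Monge solution is a pure equilibrium in the sense of \cite{CMN} and \cite{P}: agents of one type in the first category all join the same type of team. In the setting of Theorem \ref{main}, a population which makes the equilibrium unique against all possible partners must also make it pure. This fails for $m=2$, as the uniform measure on a circle shows. It also fails for $n=1$, where the monotone coupling is the only solution for arbitrary marginals.
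\end{remark}

\section{Examples and applications}
By an \textit{ovaloid} we mean the boundary of a bounded, convex open set which is of class $C^2$ and has positive principal curvatures. As recalled in the introduction, a density on a smooth ovaloid guarantees uniqueness in the two marginal quadratic problem. The first subsection shows that no such density does so for three marginals, and that the same failure occurs at small scales for every surplus in \cite{P}. The second gives an example in which all the marginals are smooth.

\subsection{General matching surpluses}
The construction uses atoms of $\mu_2$ and $\mu_3$ as an outside option for the first category, in the manner of the auxiliary point in partial transport \cite{CM}.

\begin{theorem}\label{ovaloid}
Let $n\geq2$ and $m\geq3$, and assume \textbf{H1}--\textbf{H5}. Fix $x_1^0\in M_1$ and an ovaloid $\Sigma$. For all sufficiently small $\eps>0$ the following holds. If $\mu_1$ is not singular with respect to surface measure on $x_1^0+\eps\Sigma$, there are $\mu_2,\dots,\mu_m$ for which \eqref{MK} and \eqref{MAM} each have more than one solution. For the surplus \eqref{quad}, this holds for every $\eps>0$.
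\end{theorem}
\begin{proof}
By Proposition \ref{known}, we need only consider \eqref{MK}.

\textit{Step 1: rescaling.} Complete $x_1^0$ to a team $x^0$, and take $\mu_i=\delta_{x_i^0}$ for $i\geq4$. Put $L_i=(-B)^{-1/2}D^2_{zx_i}f_i$, evaluated at this team and its contract. These matrices are invertible, and $D^2_{x_ix_j}b(x^0)=L_i^TL_j$ for $i\neq j$ by \eqref{derivs}. Consider
\[
\eps^{-2}\,b\big(x_1^0+\eps L_1^{-1}p,\ x_2^0+\eps L_2^{-1}q,\ x_3^0+\eps L_3^{-1}r,\ x_4^0,\dots,x_m^0\big),
\]
and subtract those terms of its second order Taylor polynomial which involve at most one of $p,q,r$. The resulting surplus $\beta$ has the same solutions. As $\eps\to0$, it converges in $C^2$ on bounded sets to $\beta_0=p\cdot q+p\cdot r+q\cdot r$. In the new coordinates, our hypersurface is the fixed ovaloid $\Sigma'=L_1\Sigma$. Define
\[
u_1(p)=\beta(p,0,0),\qquad\Phi(q,r)=\max_{p\in\Sigma'}\big[\beta(p,q,r)-u_1(p)\big].
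\]
We claim that, for small $\eps$ and all unit vectors $e$:
\begin{enumerate}
\item near $(q,r)=(e,e)$, the maximum is attained at a unique point $P(q,r)$, which is $C^1$ in $(q,r)$, and $D_qP(e,e)$ has rank $n-1$;
\item $D_q\Phi$ is $C^1$ near $(e,e)$, and $D_rD_q\Phi(e,e)$ is invertible;
\item $\Phi(e,e)>\Phi(e,0)+\Phi(0,e)$.
\end{enumerate}
We also claim that $e\mapsto P(e,e)$ maps the unit sphere onto $\Sigma'$.

Let $g$ be the support function of $\Sigma'$. For $\beta_0$ we have $\Phi=q\cdot r+g(q+r)$ and $P=Dg(q+r)$. Since $D^2g(2e)$ is positive semi-definite of rank $n-1$, the three properties hold. The maximum is non-degenerate, so for small $\eps$ it remains unique, and the implicit function theorem shows that $P$ converges in $C^1$ near $\{(e,e):|e|=1\}$. So does $D_q\Phi=D_q\beta(P,q,r)$. Thus the three properties persist. Finally, $e\mapsto P(e,e)$ is uniformly close to the homeomorphism $e\mapsto Dg(e)$, so it has degree $\pm1$ and is onto. In the quadratic case $\beta=\beta_0$, and no smallness is needed.

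\textit{Step 2: the potentials.} Fix such an $\eps$. There is a Borel set $E\subseteq\Sigma'$ of positive area on which $\mu_1$ dominates a positive multiple of area. Choose $e$ so that $p_0=P(e,e)$ is a point of density one of $E$. Let $A=D_rD_q\Phi(e,e)$, and let $\zeta$ span the kernel of $D_qP(e,e)$. Choose unit vectors $v_j$, indexed modulo $3$, with sum zero and with the numbers $\zeta\cdot v_j$ distinct. Choose $w$ with
\[
\Phi(0,e)<w<\Phi(e,e)-\Phi(e,0).
\]
For small $\tau>0$, put $r_j=e+\tau A^{-1}v_j$ and
\[
X_1=\Sigma',\qquad X_2=\{0\}\cup\{q:|q-e|\leq2\tau\},\qquad X_3=\{0,r_1,r_2,r_3\}.
\]
Define
\[
u_3(0)=0,\qquad u_3(r_j)=w+\Phi(e,r_j)-\Phi(e,e),\qquad u_2(q)=\max_{r\in X_3}\big[\Phi(q,r)-u_3(r)\big].
\]
Then $u_1+u_2+u_3\geq\beta$. For small $\tau$, the choice of $w$ ensures that $r=0$ is the maximizer when $q=0$, and is not a maximizer when $|q-e|\leq2\tau$. In particular, $(p,0,0)$ is in the equality set for every $p\in\Sigma'$.

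For $q=e+\tau s$ with $|s|\leq2$, we have $\Phi(q,r_j)-u_3(r_j)=\Phi(q,e)-w+\tau^2G_j(s)$, where
\[
G_j(s)=\tau^{-2}\big[\Phi(e+\tau s,r_j)-\Phi(e,r_j)-\Phi(e+\tau s,e)+\Phi(e,e)\big].
\]
As $\tau\to0$, $G_j(s)\to s\cdot v_j$ in $C^1$. Let $D_j$ be the closed disc of radius $\frac12$ about $-v_j$ in the hyperplane $(v_{j+1}-v_{j-1})^\perp$. On it, $s\cdot v_{j+1}=s\cdot v_{j-1}>s\cdot v_j$. By the implicit function theorem there is a map $S_j:D_j\to\R^n$, converging in $C^1$ to the inclusion, along which $G_{j+1}=G_{j-1}>G_j$. Put
\[
q_j=e+\tau S_j,\qquad P_j^\pm=P(q_j,r_{j\pm1}).
\]
Both of the teams $(P_j^\pm(s),q_j(s),r_{j\pm1})$ are then in the equality set, for every $s\in D_j$.

\textit{Step 3: the measures.} In a chart of $\Sigma'$ centered at $p_0$, the maps $\tau^{-1}P_j^\pm$ converge in $C^1$ to affine maps. Their linear part is the restriction of $D_qP(e,e)$ to $(v_{j+1}-v_{j-1})^\perp$, which is injective since this hyperplane does not contain $\zeta$. So these maps are uniformly bounded and uniformly bi-Lipschitz for small $\tau$. As $p_0$ is a density point, the measure of $\{s\in D_j:P_j^\pm(s)\notin E\}$ tends to zero.

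Fix a small $\tau$, and let $\lambda_j$ be normalized Lebesgue measure on the set where $P_j^+$ and $P_j^-$ both lie in $E$. Each $(P_j^\pm)_\#\lambda_j$ is at most a constant multiple of $\mu_1$. The measures
\[
\gamma^\pm=\sum_{j=1}^3\Big[(P_j^\pm,q_j,r_{j\pm1})_\#\lambda_j+(P_j^\mp,0,0)_\#\lambda_j\Big]
\]
lie on the equality set and have the same marginals. They are distinct, as the sets $q_j(D_j)$ are disjoint. Lemma \ref{complete} completes the proof.
\end{proof}

On a Hadamard manifold, the functions $f_i=-d^2$ satisfy \textbf{H1}--\textbf{H5} (subsection 5.1 of \cite{P}). Applying the theorem in normal coordinates gives the following.

\begin{corollary}
Let $o$ be a point of a Hadamard manifold of dimension at least two, and let $m\geq3$. For every sufficiently small geodesic sphere about $o$, and every probability measure $\mu_1$ with a density on that sphere, there are compactly supported $\mu_2,\dots,\mu_m$ such that $\mu_1,\dots,\mu_m$ have more than one barycenter.
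\end{corollary}

\subsection{Three smooth densities on one convex hypersurface}
In the setting of \cite{GM}, the solution is unique and lies on two graphs. Both conclusions can fail for three marginals. The example below is suggested by Abel's addition theorem as it is used in web geometry \cite{BB}: the members of an optimal team are given by the three roots of a cubic. The problem is thereby reduced to coupling three real variables with a fixed sum, a known source of non-uniqueness for the repulsive harmonic cost \cite{P2}.

\begin{theorem}\label{abel}
For each $n\geq2$ there are a $C^\infty$ ovaloid $\Sigma\subseteq\R^n$ and probability measures $\mu_1,\mu_2,\mu_3$, with $C^\infty$ non-negative densities on $\Sigma$, for which \eqref{MK} with surplus \eqref{quad} has an infinite dimensional convex family of solutions. No member of this family is concentrated on countably many graphs over $x_1$. The corresponding barycenters are distinct, and have $C^\infty$ densities with respect to Lebesgue measure on $\R^n$.
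\end{theorem}
\begin{proof}
We begin in the plane, with
\[
x(s)=\Big(\frac1s+\log|s|,\ s-\log|s|\Big),\qquad u(s)=\frac{s^2}2-s-\frac1s+\frac1{2s^2}.
\]
Let $s_1,s_2,s_3$ range over small intervals about $-1$, $\frac12$ and $2$, respectively, and put
\[
A=\sum_is_i,\qquad A'=\sum_i\frac1{s_i},\qquad\ell=\log(-s_1s_2s_3).
\]
Then $\sum x(s_i)=(A'+\ell,A-\ell)$, $\sum s_i^2=A^2+2A'e^\ell$ and $\sum s_i^{-2}=A'^2+2Ae^{-\ell}$. Hence
\[
\sum_iu(s_i)-\frac12\Big|\sum_ix(s_i)\Big|^2=A'(e^\ell-1-\ell)+A(e^{-\ell}-1+\ell)-\ell^2 .
\]
At the base point $A=A'=\frac32$ and $\ell=0$. On small intervals we therefore have $A,A'\geq1$, and the right side is at least $2\cosh\ell-2-\ell^2\geq0$. It follows that
\begin{equation}\label{cubic}
b\big(x(s_1),x(s_2),x(s_3)\big)\leq\sum_i\Big[u(s_i)-\tfrac12|x(s_i)|^2\Big],
\end{equation}
with equality exactly when $s_1s_2s_3=-1$. In that case the $s_i$ are the simple roots of $s^3-As^2-A's+1$. So the sum $(A',A)$ maps the equality set diffeomorphically onto an open subset of the plane.

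Since $x'(s)=s^{-2}(s-1)(1,s)$, the three arcs have non-zero curvature. The normal pointing away from the center of curvature has direction $\sgn(s-1)(s,-1)$. At the base points these directions are $(1,1)$, $(-\frac12,1)$ and $(2,-1)$. They are distinct, and each has positive inner product with $(1,1)$.

Rotate the plane so that $(1,1)$ points along the second axis, and translate the arcs into the upper half plane. An inequality of the form \eqref{cubic} still holds, with the same equality set. Write the arcs as $(\alpha_i(s),\rho_i(s))$, and consider the hypersurface patches
\[
(s,\omega)\mapsto\big(\alpha_i(s),\rho_i(s)\,\omega\big)\in\R\times\R^{n-1},
\]
where $\omega$ lies in a small cap of the unit sphere of $\R^{n-1}$ (when $n=2$, take $\omega=1$). Their principal curvatures are the curvature of the arc and, when $n\geq3$, the second component of its unit normal divided by $\rho_i$. These are all positive. Since $\omega_i\cdot\omega_j\leq1$, the inequality extends to the patches. Its equality set is the $n$-dimensional manifold
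\[
\Gamma=\{s_1s_2s_3=-1,\ \omega_1=\omega_2=\omega_3\},
\]
and $x_1+x_2+x_3$ is a diffeomorphism from $\Gamma$ onto an open subset of $\R^n$.

We may translate the patches separately, and we use this freedom to place them on one ovaloid. Let $N_i$ be their outward unit normals at the base points. Choose smooth defining functions $F_i$ whose gradients there are $N_i$ and whose Hessians there are positive definite; the latter is achieved by replacing $F_i$ with $F_i+KF_i^2$ for large $K$. Take $R>0$ so small that these Hessians are less than $I/R$, and translate the $i$-th base point to $RN_i$. With $Q(x)=(|x|^2-R^2)/2R$, the function $Q-F_i$ has a strict local minimum of $0$ at $RN_i$.

Choose small disjoint balls about the points $RN_i$, not containing the origin, on which the $F_i$ are uniformly convex. For small $\delta>0$, we have $F_i<Q-2\delta$ near the boundary of the $i$-th ball, and $F_i>Q-\delta/2$ near its center. Take a smoothed maximum of $F_i$ and $Q-\delta$ in each ball, and take $Q-\delta$ elsewhere. This is a smooth function with positive definite Hessian, which is negative at the origin and equals $F_i$ near $RN_i$. Its zero set is the required ovaloid $\Sigma$. We shrink the patches so that they lie in $\Sigma$.

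Finally, use the coordinates $t_i=\log|s_i|$ and $\omega$ on $\Gamma$, so that $t$ ranges over an open subset of the plane $t_1+t_2+t_3=0$. Let $\partial_i$ denote differentiation along the direction in this plane which keeps $t_i$ fixed. Let $f(t)$ be a smooth, compactly supported probability density, bounded below by a positive constant on some disc. For every sufficiently $C^3$-small smooth function $\psi$ supported in that disc,
\[
f+\partial_1\partial_2\partial_3\psi
\]
is a probability density. Each $t_i$ has the same law under it as under $f$, because the perturbation integrates to zero along the lines on which $t_i$ is constant.

Multiplying by a fixed smooth, compactly supported probability density in $\omega$, we obtain an infinite dimensional convex family of measures on $\Gamma$. They have the same marginals, with smooth densities on $\Sigma$, and they are optimal because $\Gamma$ is the equality set. Their conditional laws given $x_1$ have no atoms, so none is concentrated on countably many graphs. The barycenters are their images under the diffeomorphism $\frac13(x_1+x_2+x_3)$, which proves the last assertion.
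\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{AKM} N.~Ahmad, H.~K.~Kim and R.~J.~McCann. Optimal transportation, topology and uniqueness. \emph{Bull. Math. Sci.} 1, 2011.
\bibitem{AM} M.~A.~Ahmadpoor and A.~Moameni. Uniqueness of optimal plans for multi-marginal mass transport problems via a reduction argument. arXiv:2305.08650.
\bibitem{BB} W.~Blaschke and G.~Bol. \emph{Geometrie der Gewebe}. Springer, 1938.
\bibitem{CM} L.~A.~Caffarelli and R.~J.~McCann. Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems. \emph{Ann. of Math.} 171, 2010.
\bibitem{CE} G.~Carlier and I.~Ekeland. Matching for teams. \emph{Econom. Theory} 42, 2010.
\bibitem{CMN} P.-A.~Chiappori, R.~J.~McCann and L.~Nesheim. Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness. \emph{Econom. Theory} 42, 2010.
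\bibitem{GM} W.~Gangbo and R.~J.~McCann. Shape recognition via Wasserstein distance. \emph{Quart. Appl. Math.} 58, 2000.
\bibitem{GS} W.~Gangbo and A.~\'Swi\c{e}ch. Optimal maps for the multidimensional Monge--Kantorovich problem. \emph{Comm. Pure Appl. Math.} 51, 1998.
\bibitem{Gi} N.~Gigli. On the inverse implication of Brenier--McCann theorems and the structure of $(\mathcal P_2(M),W_2)$. \emph{Methods Appl. Anal.} 18, 2011.
\bibitem{Ke} H.~G.~Kellerer. Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete} 67, 1984.
\bibitem{KP} Y.-H.~Kim and B.~Pass. A general condition for Monge solutions in the multi-marginal optimal transport problem. \emph{SIAM J. Math. Anal.} 46, 2014.
\bibitem{KP2} Y.-H.~Kim and B.~Pass. Multi-marginal optimal transport on Riemannian manifolds. \emph{Amer. J. Math.} 137, 2015.
\bibitem{MP} A.~Moameni and B.~Pass. Solutions to multi-marginal optimal transport problems concentrated on several graphs. \emph{ESAIM Control Optim. Calc. Var.} 23, 2017.
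\bibitem{P} B.~Pass. Multi-marginal optimal transport and multi-agent matching problems: uniqueness and structure of solutions. arXiv:1210.7372.
\bibitem{P2} B.~Pass. On the local structure of optimal measures in the multi-marginal optimal transportation problem. \emph{Calc. Var. Partial Differential Equations} 43, 2012.
\bibitem{Z} L.~Zaj\'i\v{c}ek. On the differentiation of convex functions in finite and infinite dimensional spaces. \emph{Czechoslovak Math. J.} 29, 1979.
\end{thebibliography}
\end{document}
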